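\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{\bf A Short Proof of False Discovery Rate Control for Shifted BH
Methods in Two-Sided Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Sarkar showed that their generalized shifted Benjamini--Hochberg
(GSBH) procedures control the false discovery rate (FDR) for two-sided $z$-
and $t$-tests under any known positive definite correlation matrix. This paper
gives a short proof of that theorem, with the same hypotheses and constants.
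After a suitable conditioning, all the $p$-values are nondecreasing functions
of one random variable, whose density is nonincreasing. The theorem then
follows from an elementary inequality for an integral over $(0,1)$. No
leave-one-out formula, Poisson mixture, total positivity or correlation
inequality is needed. The argument also covers step-down tests,
coordinate-specific shifts and knockoff-assisted screening.
\end{abstract}

\section{Introduction}

When many hypotheses are tested at once, the usual measure of error is the
false discovery rate (FDR), and the usual means of controlling it is the
step-up test of \citet{bh}, known as BH. This test is valid under independence
and under positive regression dependence \citep{by,s02}. Correlated Gaussian
statistics tested against two-sided alternatives need not satisfy either
assumption. Indeed, BH can exceed its nominal level for such tests
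\citep{dobriban,lei}, so a guarantee for all correlation matrices requires a
modified procedure.

One modification is the conditional calibration of \citet{fl}. Another, due to
\citet{s23} and \citet{sz}, rescales the squared test statistics, which shifts
the $p$-values, and recalibrates the critical constants. \citet{gs25} extended
the latter to the family of generalized shifted BH (GSBH) procedures. Their
main result, Theorem~2 of that paper, is that every member of the family
controls the FDR, whether the common scale is known or independently estimated.

Their proof builds on that of \citet{s23}. A leave-one-out formula, summed by
parts, reduces the problem to a property called positive left-tail dependence
under the null (PLTDN). To verify it, they expand a noncentral chi-squared law
as a Poisson mixture and prove concavity results for families of chi-squared
and $F$ distributions. For $t$-tests they also need the total positivity of
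chi-squared survival functions and Kimball's inequality under a tilted
measure. A final step, in two cases, transfers the property to a general
shift. The later account of \citet[Section~2]{gs26} follows the same route,
and we know of no other proof.

The present paper replaces this chain with two short lemmas. The first bounds
the contribution of a true null to the FDR when the number of rejections is a
nonincreasing function of a variable with a nonincreasing density. The second
supplies a conditioning under which this is the case. It also yields the only
convexity fact required, so nothing has to be differentiated. The saving is
greatest for $t$-tests, which now need just one fact beyond those used for
$z$-tests: the ratio of two independent chi-squared variables is independent of
their sum.

The ingredients have precedents. Lemma~\ref{lem:int} adapts the argument of
\citet[Lemma~3.2]{br} from superuniform variables to nonincreasing densities.
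Conditioning on the other coordinates is from \citet{s23}, and the chord bound
\eqref{eq:chord} is from \citet{gs25}. The monotone likelihood ratio of the
folded normal law is classical. So is conditioning on a sum of squares, which
\citet{fl} used for the FDR of $t$-tests. They also condition on the residuals
of the other coordinates given the tested one. That keeps the null $p$-value
uniform, but under correlation the other two-sided $p$-values need not be
monotone in it. Our observation is that fixing the other coordinates
themselves, together with a suitably scaled sum of squares, makes every
$p$-value monotone and still leaves a monotone density.

Section~\ref{sec:found} proves the integral inequality, and
Section~\ref{sec:main} deduces the theorem. Section~\ref{sec:vs} gives an
application that is not needed for the main proof.

\section{Methodological Groundwork}\label{sec:found}

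Let $Q_1,\dots,Q_d$ be statistics for null hypotheses
$\mathcal H_1,\dots,\mathcal H_d$, and let $I_0$ index the true nulls. For
$a>0$, the step-up test with critical constants $a,2a,\dots,da$ rejects the
hypotheses with the $R$ smallest statistics, where
$R=\max\{r:Q_{(r)}\le ra\}$ and $\max\emptyset=0$. Put $K=\max(R,1)$. Then $K$
is nonincreasing in each $Q_j$. Since every rejected hypothesis has
$Q_i\le aK$,
\begin{equation}\label{eq:fdr}
\FDR=\sum_{i\in I_0}E\left[\frac{\ind\{\mathcal H_i\text{ is rejected}\}}{K}\right]
\le\sum_{i\in I_0}E\left[\frac{\ind\{Q_i\le aK\}}{K}\right].
\end{equation}
We shall bound each term by means of the following inequality.

\begin{lemma}\label{lem:int}
Let $U$ have a nonincreasing density $f$ on $(0,1)$, and let
$k:(0,1)\to\{1,\dots,d\}$ be nonincreasing. Then, for every $b>0$,
\[
E\left[\frac{\ind\{U\le b\,k(U)\}}{k(U)}\right]\le\Pr(U\le b).
\]
\end{lemma}

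\begin{proof}
Set $f=0$ on $[1,\infty)$. Let $r=k(u_0)$, with $u_0\in A$, be the least value
of $k$ on the nonempty set $A=\{u\in(0,1):u\le bk(u)\}$. If $u\in A$, then
either $u\le u_0\le br$, or $u>u_0$ and $u\le bk(u)\le br$. Thus
$A\subseteq(0,br]$, and
\[
\int_A\frac{f(u)}{k(u)}\,du\le\frac1r\int_0^{br}f(u)\,du
=\int_0^b f(ru)\,du\le\int_0^b f(u)\,du.\qedhere
\]
\end{proof}

\section{Testing Gaussian Means with Shifted $p$-Values}\label{sec:main}

Let $\bs X\sim N_d(\bs\mu,\eta^2\bs\Sigma)$, with $\bs\Sigma$ known and
positive definite. We test $\mathcal H_i:\mu_i=0$ against $\mu_i\ne0$ for
$i=1,\dots,d$. Rescaling leaves the $z$- and $t$-statistics unchanged, so we
take $\bs\Sigma$ to be a correlation matrix and $\eta=1$. There are two
settings.

\begin{itemize}
\item[] {\bf Setting 1 (Known scale).} Put $V=1$.
\item[] {\bf Setting 2 (Estimated scale).} We also observe $V\sim\chi^2_\nu$,
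independent of $\bs X$, where $\nu>0$ is known.
\end{itemize}

In either setting, let $\bar\Psi$ be the survival function of $Z^2/V$, where
$Z\sim N(0,1)$ is independent of $V$. The two-sided $p$-values are
$P_i=\bar\Psi(X_i^2/V)$. For $\theta>0$, define
\[
H_\theta(u)=\bar\Psi\bigl(\theta\,\bar\Psi^{-1}(u)\bigr),\qquad H_\theta(0)=0.
\]
This is an increasing bijection of $[0,1]$ with inverse $H_{1/\theta}$, and
$H_\theta(u)\ge u$ if $\theta\le1$. If $Y\sim N(0,1/\theta)$ is independent of
$V$, then
\begin{equation}\label{eq:cdf}
\Pr\{\bar\Psi(Y^2/V)\le u\}
=\Pr\{\theta Y^2/V\ge\theta\,\bar\Psi^{-1}(u)\}=H_\theta(u).
\end{equation}

The next lemma provides the conditioning. Its short proof is in Appendix~A.

\begin{lemma}\label{lem:cond}
Let $(Y,W)$ be independent of $V$, where $W$ is a random vector and
$Y\mid W\sim N(m(W),1)$. Put
\[
U=\bar\Psi(Y^2/V),\qquad
C=\begin{cases}W&\text{in Setting 1},\\ (W,\;Y^2+V)&\text{in Setting 2}.\end{cases}
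\]
Given $C$, the variable $U$ has a nonincreasing density on $(0,1)$, and $V$ is
a nondecreasing function of $U$.
\end{lemma}

\begin{corollary}\label{cor:convex}
$H_\theta$ is concave for $\theta\le1$ and convex for $\theta\ge1$.
\end{corollary}

\begin{proof}
For $\theta\le1$, take $m(W)=W\sim N(0,1/\theta-1)$ in Lemma~\ref{lem:cond}, so
that $Y\sim N(0,1/\theta)$. By \eqref{eq:cdf},
$H_\theta(u)=E[\Pr(U\le u\mid C)]$ is an average of concave functions. Hence it
is concave, and its inverse $H_{1/\theta}$ is convex.
\end{proof}

We now recall the procedure. Let
$\tau_i=\operatorname{Var}(X_i\mid\bs X_{-i})=1/(\bs\Sigma^{-1})_{ii}$, where
$\bs X_{-i}$ is $\bs X$ without its $i$th coordinate. Fix a shift
$\tau\in(0,1]$. The shifted $p$-values are
\[
\tilde P_i=H_{1/\tau}(P_i)=\bar\Psi\bigl(X_i^2/(\tau V)\bigr).
\]
With $s_i=\min(\tau,\tau_i)$, define, for $0\le u\le1/d$,
\[
h_i(u)=H_{s_i}\Bigl(\frac1d\,H_{\tau/s_i}(du)\Bigr),\qquad
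H(u)=\frac1d\sum_{i=1}^d h_i(u).
\]
Thus $h_i(u)$ equals $H_\tau(u)$ if $\tau_i\ge\tau$, and
$H_{\tau_i}(H_{\tau/\tau_i}(du)/d)$ otherwise, so $H$ is exactly the function
in Definition~1 of \citet{gs25}. It is continuous and strictly increasing, with
$H(0)=0$ and $H(1/d)\ge1/d$. Hence $H^{-1}(\alpha/d)$ exists and lies in
$(0,1/d)$ for every $\alpha\in(0,1)$.

\begin{definition}[GSBH; \citealp{gs25}]
The GSBH procedure at level $\alpha$ applies the step-up test of
Section~\ref{sec:found} to $Q_i=\tilde P_i$ with $a=H^{-1}(\alpha/d)$.
\end{definition}

\begin{theorem}[\citealp{gs25}]\label{thm:main}
In both settings, for every $\bs\mu$, $\tau\in(0,1]$ and $a\in(0,1/d)$, the
step-up test on $\tilde P_1,\dots,\tilde P_d$ with critical constants
$a,2a,\dots,da$ satisfies
\[
\FDR\le\sum_{i\in I_0}h_i(a)\le dH(a).
\]
In particular, GSBH at level $\alpha$ has $\FDR\le\alpha$.
\end{theorem}

\begin{proof}
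Fix $i\in I_0$ and write $s=s_i$. The $i$th term of \eqref{eq:fdr} depends only
on the law of $(\bs X,V)$. As $s\le\tau_i$, we may therefore assume that
\[
X_i=E(X_i\mid\bs X_{-i})+\sqrt{\tau_i-s}\,Z'+\sqrt s\,Z,
\]
where $Z,Z'\sim N(0,1)$ and $Z,Z',\bs X_{-i},V$ are independent. Apply
Lemma~\ref{lem:cond} with $Y=X_i/\sqrt s$ and $W=(\bs X_{-i},Z')$, so that
$U=H_{\tau/s}(\tilde P_i)$.

Given $C$, every shifted $p$-value is a nondecreasing function of $U$. This is
clear for $\tilde P_i=H_{s/\tau}(U)$. For $j\ne i$, it holds because $X_j$ is
fixed and $V$ is nondecreasing in $U$. Hence, given $C$, the count $K$ is a
nonincreasing function of $U$.

Put $b=H_{\tau/s}(da)/d$. As $s\le\tau$, the function $H_{\tau/s}$ is convex by
Corollary~\ref{cor:convex}, and it vanishes at $0$. Since $K\le d$,
\begin{equation}\label{eq:chord}
\tilde P_i\le aK\quad\Longrightarrow\quad
U\le H_{\tau/s}(aK)\le\frac Kd\,H_{\tau/s}(da)=bK.
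\end{equation}
Lemma~\ref{lem:int}, applied conditionally on $C$, now gives
\begin{equation}\label{eq:key}
E\left[\frac{\ind\{\tilde P_i\le aK\}}{K}\,\middle|\,C\right]\le\Pr(U\le b\mid C).
\end{equation}
Finally, $\mu_i=0$ gives $Y\sim N(0,1/s)$. By \eqref{eq:cdf}, the right side of
\eqref{eq:key} has expectation $H_s(b)=h_i(a)$. Summing over $i\in I_0$ in
\eqref{eq:fdr} completes the proof.
\end{proof}

\begin{remark}
The proof uses only \eqref{eq:fdr} and the monotonicity of $K$, so it applies
equally to the step-down test with the same constants. The shifts of the
coordinates $j\ne i$ play no role either. Each coordinate may thus have its own
shift $\delta_i\in(0,1]$, which replaces $\tau$ in $\tilde P_i$, $s_i$ and
$h_i$. The choice $\delta_i=\tau_i$ recovers Theorems~1 and~2 of \citet{s23}.
The choice $\delta_i=1$ recovers the upper bounds for ordinary BH in
\citet[Theorem~3.1]{gs26}.
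\end{remark}

\begin{remark}
We have bypassed the PLTDN criterion of \citet[Theorem~1]{gs25}, but the PLTDN
property can be read off from the same conditioning. Let $g$ be coordinatewise
nondecreasing. Given $C$, the indicator of $\{g(\bs P_{-i})\le t\}$ is a
nonincreasing function of $U$, and so is its product with the conditional
density of $U$. Therefore $\Pr\{U\le u,\ g(\bs P_{-i})\le t\}$ is concave in
$u$. Its ratio to $u$ is then nonincreasing, which is their Condition~1b.
\end{remark}

\section{Variable Selection with Knockoff Screening}\label{sec:vs}

Consider a Gaussian linear model with $n$ observations, $d<n$ linearly
independent predictors and coefficient vector $\bs\beta$.
Theorem~\ref{thm:main} applies directly to the least squares estimator, with
$V$ the residual sum of squares and $\nu=n-d$.

When $n\ge2d$, \citet{st} use the knockoffs of \citet{bc} to form two
independent unbiased Gaussian estimators of $\bs\beta$, the second with
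diagonal covariance. Standardize their coordinates and call them $\bs X$ and
$\bs\xi$, so that $X_i$ and $\xi_i$ are $N(0,1)$ when $\beta_i=0$. In Setting~2
we assume $n>2d$ and take $V$ to be the residual sum of squares after
regression on the predictors \emph{and} their knockoffs. Then $\nu=n-2d$, and
$\bs X$, $\bs\xi$ and $V$ are independent. The residual sum of squares from the
predictors alone would not be independent of $\bs\xi$, and we do not treat that
choice.

\begin{definition}[Shifted Bonferroni--BH; \citealp{gs25}]
Let $c=\bar\Psi^{-1}(\sqrt\alpha)$. Put $Q_j=\tilde P_j$ if $\xi_j^2\ge cV$,
and $Q_j=1$ otherwise. Apply the step-up test to the $Q_j$ with
$a=H^{-1}(\sqrt\alpha/d)$.
\end{definition}

The following is a finite-sample counterpart of \citet[Theorem~3]{gs25}.

\begin{theorem}
For every $v>0$, this procedure satisfies
\[
\FDR\le\Pr(V<v)+\sqrt\alpha\,\Pr(\chi_1^2\ge cv).
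\]
Hence $\FDR\le\alpha$ in Setting~1. In Setting~2, $\FDR\le\alpha+o(1)$ as
$\nu\to\infty$, uniformly in $d$, $\tau$, $\bs\beta$ and the design.
\end{theorem}

\begin{proof}
Since $aK<1$, rejecting $\mathcal H_i$ requires both $\xi_i^2\ge cV$ and
$\tilde P_i\le aK$. Bounding the false discovery proportion by $1$ on
$\{V<v\}$ gives
\[
\FDR\le\Pr(V<v)+\sum_{i\in I_0}
E\left[\ind\{\xi_i^2\ge cv\}\,\frac{\ind\{\tilde P_i\le aK\}}{K}\right].
\]
Repeat the proof of Theorem~\ref{thm:main} with $\bs\xi$ included in $W$.
Increasing $V$ can only turn a passed screen into a failed one. Thus, given
$C$, each $Q_j$ is still nondecreasing in $U$, and \eqref{eq:key} holds. The
$i$th term is therefore at most
$\Pr(\xi_i^2\ge cv,\,U\le b)=\Pr(\chi_1^2\ge cv)\,h_i(a)$. The bound follows
from $\sum_{i=1}^d h_i(a)=\sqrt\alpha$.

In Setting~1, take $v=1$. In Setting~2 with $\nu>1$, take $v=\nu-\nu^{2/3}$.
Chebyshev's inequality gives $\Pr(V<v)\le2\nu^{-1/3}$. Also, $c\nu$ is the
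upper $\sqrt\alpha$ quantile of $F_{1,\nu}$, which converges to that of
$\chi_1^2$. Hence $\Pr(\chi_1^2\ge cv)\to\sqrt\alpha$.
\end{proof}

\section{Concluding Remarks}

The proof accounts for the form of the GSBH calibration. It rescales $X_i$ by a
variance $s$ subject to two constraints. The constraint $s\le\tau_i$ lets us
split off independent noise of variance $s$, which produces the nonincreasing
density. The constraint $s\le\tau$ makes the rejection thresholds convex on the
new scale, so that a chord bounds them. The two sums in the original definition
of $H$ correspond to the two possible values of $\min(\tau,\tau_i)$. Estimating
the scale causes no further difficulty: with $Y^2+V$ fixed, stronger evidence
against one hypothesis means a smaller $V$, and hence stronger evidence against
all the others.

\section*{Appendix A}
\subsection*{Proof of Lemma~\ref{lem:cond}}

Condition on $W$ throughout, so that $Y\sim N(m,1)$ for a constant $m$,
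independently of $V$. With $\phi$ the standard normal density, $|Y|$ has density
\[
\phi(y-m)+\phi(y+m)=2\phi(y)L(y),\qquad L(y)=e^{-m^2/2}\cosh(my),\quad y\ge0.
\]
Thus the law of $(|Y|,V)$ is its law at $m=0$ reweighted by $L(|Y|)$, and $L$
is nondecreasing on $[0,\infty)$. At $m=0$, the variable $U$ is uniform on
$(0,1)$. Write $q=\bar\Psi^{-1}$, a decreasing function, so that $Y^2/V=q(U)$.

In Setting~1, $V$ is constant and $|Y|=\sqrt{q(U)}$. So $U$ has density
$L(\sqrt{q(u)})$, which is nonincreasing.

In Setting~2, put $S=Y^2+V$. Then
\[
V=\frac{S}{1+q(U)},\qquad Y^2=\frac{S\,q(U)}{1+q(U)},
\]
so, for fixed $S$, $V$ increases and $|Y|$ decreases with $U$. At $m=0$, the
variables $Y^2$ and $V$ are independent and chi-squared, so their ratio is
independent of their sum. Hence $U$ is then independent of
$S\sim\chi^2_{\nu+1}$, whose density we denote by $\gamma$. For general $m$,
reweighting shows that $(U,S)$ has joint density
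\[
\gamma(t)\,L\left(\sqrt{\frac{t\,q(u)}{1+q(u)}}\right),\qquad 0<u<1,\quad t>0.
\]
For each $t$ this is nonincreasing in $u$, and it is proportional to the
conditional density of $U$ given $S=t$. \qed

\end{document}
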